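# Directional Derivatives of Convex Operators: Sharp Rates of Convergence and Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the difference quotients of a convex operator approach its directional derivatives. Let a Banach space be ordered by a closed normal cone $K\ne\{0\}$, and let $q\in[1,\infty]$ be the infimum of the exponents for which $K$ satisfies a lower estimate. On every nonzero separable normed space, and for any prescribed rate $o(t^{1/q})$, we construct a continuously differentiable convex operator whose quotients converge more slowly at every point, in every nonzero direction and for all small steps. On $R^n$, the rate $O(t^\alpha)$, $0<\alpha\le1$, holds almost everywhere for all convex operators exactly when $K$ satisfies a lower $1/\alpha$-estimate. For $0<\alpha<1/q$, call a point of $R^n$ exceptional if the operator has no linear approximation of order $1+\alpha$ there. The largest Hausdorff dimension of an exceptional set is $n-1+\alpha q$, and every set of dimension below $\alpha\max(n,q)$ is exceptional for some operator. For positive cones of Banach lattices the latter bound is sharp as well.

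**Key words:** Vector optimization, convex operator, directional derivative, normal cone, rate of convergence, Hausdorff dimension

**AMS Subject Classification:** 90C29, 90C48, 46G05, 28A78

## 1. Introduction

In convex optimization, directional derivatives identify the directions in which an objective decreases. How far one may move in such a direction depends on how fast the difference quotients converge. For a real convex function on $R^n$, Alexandrov's theorem (see [1]) shows that the error at step $t$ is $O(t)$ at almost every point.

In vector optimization the objective takes values in a space ordered by a cone. Directional derivatives of such operators were studied by Valadier [2] and Borwein [3], and Németh [4] characterized their existence by regularity of the order. Topchishvili, Maisuradze and Ehrgott [5] proved existence for weakly sequentially complete Banach spaces with a closed normal cone having interior points. They used it to describe the cone of decrease directions. Their argument was extended to paraconvex mappings in [6], and the role of $c_0$ was examined in [7]. Sets of nondifferentiability are treated in [3, 8, 9].

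These results give no rate. The closest quantitative results known to us are Alexandrov's theorem and the work of Buczolich and Seuret [10]. The latter gives the sharp bound $n-1+\alpha$ for the dimension of the set where a real convex function has pointwise exponent $1+\alpha$. There is also the familiar increasing curve $u\mapsto 1_{[0,u]}$ in $L_p$, whose increments have norm $t^{1/p}$.

We ask how far the existence theorem of [5] can be improved quantitatively. The answer is governed by an index $q$ of the cone, which Section 2 introduces along with the basic constructions. In Section 3 we show, for separable domains, that every rate $o(t^{1/q})$ can fail everywhere. In particular, the hypotheses of [5] imply no rate at any point. Section 4 gives the matching positive result on $R^n$, decides the endpoint, and estimates step lengths along decrease directions. Section 5 determines how large an exceptional set in $R^n$ can be. For Banach lattices it also finds the dimension up to which such a set can be prescribed at will. This threshold is $\alpha\max(n,q)$, so it changes form at $q=n$.

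Several ideas are borrowed. Lemma 1 uses a supermultiplicativity argument familiar from the theory of Maurey and Pisier [11], and Lemma 2 is an elementary substitute for Krivine's theorem [12]. Measuring gradient images comes from Alexandrov's theory of the Monge–Ampère equation. Random sets that are evenly spread with respect to tubes appear in Shmerkin and Suomala [13]. Small sets containing a differentiability point of every Lipschitz function go back to Preiss [14].

All spaces are real, $\dim$ denotes Hausdorff dimension, and $C,c$ denote positive constants that may change from line to line.

## 2. Basic Notions and Auxiliary Constructions

Let $Y$ be a Banach space and $K\neq\{0\}$ a closed convex cone in $Y$. Write $a\le b$ if $b-a\in K$. Convexity of operators refers to this order. We always assume that $K$ is *normal*, that is, $0\le a\le b$ implies $\|a\|\le C\|b\|$. Unlike [5], we require interior points only where we say so.

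By Krein's theorem (see [15]) the dual cone $K^*$ generates $Y^*$. Hence $\sup\{|y^*(y)|:y^*\in K^*,\ \|y^*\|\le1\}$ is an equivalent norm. Our results do not depend on the choice of an equivalent norm, so we assume that
$$-b\le a\le b\quad\Longrightarrow\quad\|a\|\le\|b\|. \tag{1}$$
A lattice norm already has this property.

**Definition 1.** The cone $K$ satisfies a *lower $s$-estimate*, $1\le s<\infty$, if
$$\Big(\sum\|a_i\|^s\Big)^{1/s}\le C\Big\|\sum a_i\Big\|$$
for all finite families in $K$. The *index* $q$ of $K$ is the infimum of such $s$, with $q=\infty$ if there are none. We put $\gamma=1/q$.

For example, the positive cones of $\ell_p$ and $L_p(0,1)$ have index $p$. Whenever the directional derivative $F'(x,h)$ exists, we write
$$R_F(x,h,t)=\Big\|\frac{F(x+th)-F(x)}{t}-F'(x,h)\Big\|,\qquad t>0.$$

**Lemma 1.** For every $N$ there are $a_1,\dots,a_N\in K$ with $\|a_i\|\ge1$ and $\|\sum a_i\|\le2N^\gamma$.

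*Proof.* Let $\lambda(N)$ be the infimum of $\|\sum_{i\le N}a_i\|$ over families in $K$ with $\|a_i\|\ge1$. By (1), $\lambda$ is nondecreasing, and $1\le\lambda(N)\le N$. Grouping into blocks gives $\lambda(MN)\ge\lambda(M)\lambda(N)$.

Suppose that $\lambda(N)=N^\beta$ for some $N\ge2$ and $\beta>\gamma$. Then $\lambda(m)\ge(m/N)^\beta$ for all $m$. Any finite family in $K$, arranged by decreasing norm, therefore satisfies
$$\|a_m\|\le (N/m)^\beta\Big\|\sum a_i\Big\|.$$
This gives a lower $s$-estimate for every $s>1/\beta$, contrary to $1/\beta<q$. Thus $\lambda(N)\le N^\gamma$. q.e.d.

By a *density* we mean a 1-periodic step function $\varphi:R\to K$. Its *mass* is $\|\int_0^1\varphi\|$.

**Lemma 2.** For every $\delta\in(0,1)$ there is a density $\varphi$ of mass 1 such that $\|\int_I\varphi\|\ge|I|^\gamma/32$ for all intervals $I$ with $\delta\le|I|\le1$.

*Proof.* Choose $\beta\in(\gamma,2]$ with $\delta^{\beta-\gamma}\ge1/2$, and take $L$ vectors from Lemma 1. Among all intervals $J$ of indices, choose one that minimizes $\|\sum_{i\in J}a_i\|/|J|^\beta$. The minimum is at most $2L^{\gamma-\beta}$ and at least $|J|^{-\beta}$. So $N=|J|\ge8/\delta$ if $L$ is large.

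After relabelling and scaling, we have $a_1,\dots,a_N\in K$ with $\|\sum a_i\|=1$ and
$$\Big\|\sum_{i\in J'}a_i\Big\|\ge(|J'|/N)^\beta$$
for every interval $J'$ of indices. Let $\varphi=Na_i$ on the cell $[(i-1)/N,i/N)$, and extend periodically. An interval $I$ as in the statement contains consecutive cells of one period with total length at least $|I|/2-2/N\ge|I|/4$. Hence $\|\int_I\varphi\|\ge(|I|/4)^\beta\ge|I|^\gamma/32$. q.e.d.

We also need a second kind of density. Given finitely many bounded intervals $I_i$ and vectors $a_i\in K$, put
$$\varphi=\sum_i\sum_{m\in Z}\frac{a_i}{3|I_i|}\,1_{3I_i+m}, \tag{2}$$
where $3I_i$ is the concentric interval of triple length. Its mass is $\|\sum a_i\|$. Moreover,
$$\int_I\varphi\ge a_i/3\quad\text{if }|I|=|I_i|\text{ and }I\text{ has an endpoint in }I_i+Z. \tag{3}$$

Let $X$ be a separable normed space. Fix a sequence $x_1^*,x_2^*,\dots$ in the unit ball of $X^*$ that separates points. In $R^n$ we take the coordinates, followed by zeros. As in [5], an operator is *$K$-bounded from above* if the image of every bounded set has an upper bound.

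**Lemma 3.** Let $\varphi_1,\varphi_2,\dots$ be densities with summable masses. There is a convex operator $F:X\to Y$, $K$-bounded from above and with uniformly continuous Fréchet derivative, such that for all $x,h,t,i,j$
$$R_F(x,h,t)\ge2^{-i-1}|x_i^*(h)|\,\Big\|\int_I\varphi_j\Big\|, \tag{4}$$
where $I$ is the interval with endpoints $x_i^*(x)$ and $x_i^*(x+th/2)$.

*Proof.* The function $g_j(u)=\int_0^u\varphi_j$ is increasing and Lipschitz. Its increments over intervals of length at most 1 are bounded in norm by the mass of $\varphi_j$. Hence $g=\sum g_j$ is increasing and uniformly continuous. Put
$$f(u)=\int_0^ug,\qquad F(x)=\sum_i2^{-i}f(x_i^*(x)).$$
Then $F$ is convex, and its derivative $F'(x)h=\sum_i2^{-i}x_i^*(h)g(x_i^*(x))$ is uniformly continuous. Since $f\ge0$, we have $F(x)\le f(r)+f(-r)$ for $\|x\|\le r$.

If $I$ is the interval between $u$ and $u+\tau/2$, then
$$f(u+\tau)-f(u)-\tau g(u)\ge\frac{|\tau|}2\int_I\varphi_j\ge0.$$
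Taking $u=x_i^*(x)$ and $\tau=tx_i^*(h)$, we obtain (4) from (1). q.e.d.

Now let $F:R^n\to Y$ be convex. Each $y^*\circ F$ with $y^*\in K^*$ is Lipschitz on bounded sets. By Krein's theorem and the uniform boundedness principle, so is $F$.

**Definition 2.** The operator $F$ is *$\alpha$-smooth at $x$*, $0<\alpha\le1$, if $\|F(x+h)-F(x)-Th\|=O(|h|^{1+\alpha})$ as $h\to0$ for some linear $T$. The *exceptional set* $E_\alpha(F)$ consists of the points where this fails.

With $e_1,\dots,e_n$ the standard basis, put
$$D_j(x,r)=\frac{F(x+re_j)+F(x-re_j)-2F(x)}r,\qquad D=\sum_{j=1}^nD_j .$$
These vectors lie in $K$ and increase with $r$. We write $D^f$ for the same expression formed from a real function $f$, and $|\cdot|_1$ for the $\ell_1$-norm.

**Lemma 4.** (a) If $|x-z|_1\le r$, then $D(x,r)\le4nD(z,2r)$.

(b) $F$ is $\alpha$-smooth at $x$ if and only if $\|D(x,r)\|=O(r^\alpha)$. At a point of differentiability this is also equivalent to $R_F(x,h,t)=O(t^\alpha)$ for every $h$.

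*Proof.* (a) As $K$ is closed, it suffices to treat $f=y^*\circ F$ with $y^*\in K^*$. Subtracting a supporting affine function, we may assume that $f\ge0=f(z)$. On the $\ell_1$-ball of radius $2r$ about $z$ we have
$$f\le\max_{j,\pm}f(z\pm2re_j)\le2rD^f(z,2r).$$
This ball contains $x\pm re_j$, so $D^f_j(x,r)\le4D^f(z,2r)$.

(b) Suppose that $\|D(x,r)\|=O(r^\alpha)$. The quotient $(F(x+te_j)-F(x))/t$ increases in $t\ne0$, and its values at $r$ and $-r$ differ by $D_j(x,r)$. By (1) it has a two-sided limit $Te_j$ at zero.

The convex operator $G(h)=F(x+h)-F(x)-Th$ satisfies $0\le G(\pm re_j)\le rD_j(x,r)$. For $|h|_1=r$ it follows that
$$-rD(x,r)\le-G(-h)\le G(h)\le rD(x,r).$$
Thus $F$ is $\alpha$-smooth at $x$. The remaining implications follow by considering the directions $\pm e_j$. q.e.d.

## 3. Slow Convergence at Every Point

This section contains the main lower bound. It applies to every closed normal cone, and the operator constructed is continuously differentiable.

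**Theorem 1.** Let $X\neq\{0\}$ be a separable normed space, let $K$ have index $q\in[1,\infty]$, and let $\omega(t)>0$ satisfy $\omega(t)/t^{1/q}\to0$ as $t\to+0$. There is a convex operator $F:X\to Y$, $K$-bounded from above and with uniformly continuous Fréchet derivative, such that
$$\lim_{t\to+0}\ \inf_{x\in X}\frac{R_F(x,h,t)}{\omega(t)}=\infty\qquad\text{for every }h\ne0 .$$

*Proof.* Choose $1>\tau_1>\tau_2>\dots\to0$ with $\omega(t)\le4^{-j}t^\gamma$ for $t\le\tau_j$. Let $\varphi_j$ be $2^{-j}$ times the density of Lemma 2 for $\delta=\tau_{j+1}/j$. Let $F$ be given by Lemma 3.

Fix $h\ne0$ and an index $i$ with $\kappa=|x_i^*(h)|>0$. If $j$ is large and $\tau_{j+1}\le t\le\tau_j$, the interval in (4) has length $\kappa t/2\in[\tau_{j+1}/j,1]$. Therefore, for every $x$,
$$R_F(x,h,t)\ge2^{-i-1}\kappa\,2^{-j}(\kappa t/2)^\gamma/32\ge c(h)\,2^j\omega(t).$$
q.e.d.

Interior points of the cone do not help. To see this, consider
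$$\hat K=\{(\lambda,y)\in R\times Y:\operatorname{dist}(y,K)\le\lambda\}.$$
This closed convex cone contains $\{0\}\times K$ and has $(1,0)$ in its interior. Its elements have the form $(\lambda,a+b)$ with $a\in K$ and $\|b\|\le2\lambda$. If finitely many such elements have sum $S$, then $\sum\lambda_i$, $\sum\|b_i\|$ and $\|\sum a_i\|$ are all at most $C\|S\|$. Consequently $\hat K$ is normal and satisfies the same lower estimates as $K$.

**Corollary 1.** There is a reflexive Banach space with a closed normal cone having interior points for which the conclusion of Theorem 1 holds with every positive $\omega$ tending to zero.

*Proof.* The positive cone $K$ of $(\sum_N\ell_\infty^N)_{\ell_2}$ has index $\infty$, as the unit vectors of $\ell_\infty^N$ show. Apply Theorem 1 to $\hat K$. q.e.d.

Thus no rate can be added to Theorem 1 of [5] under its hypotheses, even if the point and the nonzero direction may be chosen after the operator.

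## 4. The Rate at Almost Every Point

We now show that the exponent in Theorem 1 is the correct one, and we decide when it is attained. The symbol $H^\sigma$ denotes Hausdorff measure.

**Lemma 5.** Suppose that $K$ satisfies a lower $s$-estimate and $0<\alpha\le1/s$. Then $H^{n-1+\alpha s}(E_\alpha(F))=0$ for every convex $F:R^n\to Y$.

*Proof.* Fix a bounded set $P$. Consider finitely many disjoint closed $\ell_1$-balls $B(x_i,3r_i)$ with $x_i\in P$ and $r_i\le1$, and put $B_i=B(x_i,r_i)$.

Let $L$ be a line parallel to $e_j$. Choose any $z_i\in L\cap B_i$ for each $B_i$ that meets $L$. The segments $z_i+[-2r_i,2r_i]e_j$ are disjoint, and chord slopes of $F$ increase along $L$. Hence $\sum D_j(z_i,2r_i)$ is dominated by the difference of the last and the first chord slope. Its norm is therefore bounded in terms of $F$ and $P$ alone. The lower estimate gives $\sum\|D_j(z_i,2r_i)\|^s\le C$.

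Since the $z_i$ were arbitrary and $L\cap B_i$ has length at most $2r_i$,
$$\sum_i r_i^{-1}\int_{L\cap B_i}\|D_j(z,2r_i)\|^s\,dz\le C .$$
Integrate over $L$, sum over $j$, and use Lemma 4(a). This yields
$$\sum_i r_i^{n-1}\|D(x_i,r_i)\|^s\le C. \tag{5}$$

Fix $\Lambda>0$. By Lemma 4(b), every $x\in P\cap E_\alpha(F)$ has arbitrarily small radii $r$ with $\|D(x,r)\|>\Lambda r^\alpha$. The $5r$-covering lemma, applied to the balls $B(x,3r)$, and (5) give
$$H^{n-1+\alpha s}(P\cap E_\alpha(F))\le C\Lambda^{-s}.$$
Let $\Lambda\to\infty$. q.e.d.

**Theorem 2.** For $n\ge1$ and $0<\alpha\le1$ the following are equivalent.

(a) $K$ satisfies a lower $1/\alpha$-estimate.

(b) Every convex $F:R^n\to Y$ is $\alpha$-smooth almost everywhere.

(c) For every continuously differentiable convex $F:R^n\to Y$ there are $x$ and $h\ne0$ with $R_F(x,h,t)=O(t^\alpha)$.

*Proof.* Lemma 5 shows that (a) implies (b), and (b) clearly implies (c).

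Suppose that (a) fails, and put $s=1/\alpha$. For each $j$ choose finitely many nonzero $a_m\in K$ with $\|\sum a_m\|\le2^{-j}$ and $S=\sum\|a_m\|^s\ge j$. Partition $[0,1)$ into intervals $I_m$ of lengths $\|a_m\|^s/S\le1/j$. Define $\varphi_j$ by (2), and let $F$ be given by Lemma 3.

Fix $x$, $h\neq0$, and $i$ with $\kappa=|x_i^*(h)|>0$. For each $j$, the number $x_i^*(x)$ lies in some $I_m+Z$. With $t=2|I_m|/\kappa\le2/(\kappa j)$, relations (3) and (4) give
$$R_F(x,h,t)\ge c(h)\|a_m\|=c(h)(S|I_m|)^\alpha\ge c'(h)j^\alpha t^\alpha .$$
So (c) fails. q.e.d.

**Corollary 2.** (a) Alexandrov's quadratic bound, $\alpha=1$, holds almost everywhere for all convex operators $R^n\to Y$ exactly when $K$ has a bounded base.

(b) If $Y$ has cotype $s<\infty$, every convex operator $R^n\to Y$ is $1/s$-smooth almost everywhere.

(c) In $L_p(0,1)$, $1\le p<\infty$, the largest exponent valid almost everywhere for all closed normal cones with interior points is $1/\max(p,2)$.

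*Proof.* (a) A lower 1-estimate says that the convex hull of the unit vectors of $K$ has positive distance from zero. By separation, this means that some $y^*\in Y^*$ satisfies $y^*(a)\ge\|a\|$ on $K$. That is the bounded base condition.

(b) By (1), $\|\sum\pm a_i\|\le\|\sum a_i\|$ for $a_i\in K$. So cotype $s$ gives a lower $s$-estimate.

(c) The space $L_p$ has cotype $\max(p,2)$, is isomorphic to $R\times L_p$, and contains copies of $\ell_p$ and $\ell_2$. Apply the construction $\hat K$ to the positive cones of these copies. q.e.d.

By Theorem 2 of [5], under the hypotheses of that paper, $h$ is a decrease direction precisely when $F'(x,h)\in-\operatorname{int}K$. The index determines the admissible step.

**Corollary 3.** Let $b\in\operatorname{int}K$.

(a) Let $q<s<\infty$ and let $F:R^n\to Y$ be convex. For almost every $x$ there is $c>0$ with the following property. If $|h|=1$, $0<\varepsilon\le1$ and $F'(x,h)\le-\varepsilon b$, then $F(x+th)-F(x)\in-\operatorname{int}K$ for $0<t\le c\varepsilon^s$.

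(b) Let $0<s<q$. There is a convex $F:R^n\to Y$ with the following property. For every $x$, every $h\ne0$ and all small $\varepsilon>0$, some linear perturbation $G$ of $F$ satisfies $G'(x,h)=-\varepsilon b$, while $G(x+th)\le G(x)$ with $t>0$ forces $t\le\varepsilon^s$.

*Proof.* (a) By Theorem 2, at almost every $x$ the error of the quotient is at most $Ct^{1/s}$ for small $t$, uniformly in $h$. The interior of $K$ contains a ball about $\varepsilon b$ of radius proportional to $\varepsilon$.

(b) Take $F$ from Theorem 1 with $\omega(t)=t^{1/s}$. Choose a linear functional $x^*$ with $x^*(h)=1$, and put
$$G(z)=F(z)-x^*(z)\big(F'(x,h)+\varepsilon b\big).$$
By (1), $G(x+th)\le G(x)$ implies $R_F(x,h,t)\le\varepsilon\|b\|$. But $R_F(x,h,t)$ is nondecreasing in $t$ and exceeds $\|b\|t^{1/s}$ for small $t$. q.e.d.

## 5. Size of the Exceptional Sets

For $\alpha>1/q$, Theorem 2 shows that the exceptional set can be all of $R^n$. In this section $q<\infty$ and $0<\alpha<1/q$. The operators that we construct are continuously differentiable. By Lemma 4(b), their exceptional points are therefore points where the difference quotients converge slowly in some direction.

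**Theorem 3.** Let $K$ have index $q<\infty$, and let $0<\alpha<1/q$.

(a) Every convex $F:R^n\to Y$ satisfies $\dim E_\alpha(F)\le n-1+\alpha q$. Equality holds for some continuously differentiable convex $F$.

(b) Every $A\subset R^n$ with $\dim A<\alpha\max(n,q)$ is contained in $E_\alpha(F)$ for some continuously differentiable convex $F$.

*Proof.* The inequality in (a) follows from Lemma 5 as $s$ decreases to $q$.

Let $W\subset R$ have dimension less than $\alpha q$. We construct $F$ with $W\times R^{n-1}\subset E_\alpha(F)$. Our densities are periodic, so we may assume that $W\subset[0,1)$. Choose $\beta<\alpha$ and $\sigma$ with $\dim W<\sigma<\beta q$. There is a family of dyadic intervals $I$ with $\sum|I|^\sigma<\infty$ that covers each point of $W$ infinitely often. At most $C2^{j\sigma}$ of them have length $2^{-j}$. Lemma 1 assigns to these intervals vectors $a_I\in K$ with
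$$\|a_I\|\ge2^{-j\beta},\qquad\Big\|\sum_{|I|=2^{-j}} a_I\Big\|\le C2^{-j(\beta-\sigma/q)}.$$
Define $\varphi_j$ by (2) and apply Lemma 3. For $x\in W\times R^{n-1}$, relations (3) and (4) give $R_F(x,e_1,t)\ge ct^\beta$ along a sequence $t\to0$, as required.

The construction also works for a countable union of such sets $W$: multiply the sequences of densities by small constants and merge them. Such a union can have dimension $\alpha q$, which proves equality in (a). Taking for $W$ the projection of $A$ onto the first axis proves (b) when $\dim A<\alpha q$.

It remains to treat the case $\dim A<\alpha n$. Choose $\beta<\alpha$ with $\dim A<\beta n$. There are $\ell_1$-balls $B(x_i,r_i)$ with $\sum r_i^{\beta n}<\infty$ that cover each point of $A$ infinitely often. Split the indices into finite groups $J_j$ so that the numbers $m_j=\sum_{i\in J_j}r_i^{\beta n}$ satisfy $\sum m_j^{1/n}<\infty$.

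Let $U_j$ be the open Euclidean ball about zero of volume $m_j$. By Brenier's theorem [16], there is a convex function $g$ on $U_j$ whose gradient carries Lebesgue measure on $U_j$ to $\sum_{i\in J_j}r_i^{\beta n}\delta_{x_i}$. The convex function
$$f_j(x)=\sup_{p\in U_j}\big(\langle p,x\rangle-g(p)\big)$$
has Lipschitz constant at most $Cm_j^{1/n}$. For $i\in J_j$, the set $\partial f_j(x_i)$ has volume at least $r_i^{\beta n}$. Its projection onto some axis therefore has length at least $r_i^\beta$, and so $D^{f_j}(x_i,r_i)\ge r_i^\beta$.

Mollify $f_j$ so finely that these finitely many inequalities persist with $r_i^\beta/2$, and normalize so that $f_j(0)=0$. Then $f=\sum f_j$ is convex and continuously differentiable. For $x\in A$, Lemma 4(a) gives $D^f(x,2r_i)\ge r_i^\beta/(8n)$ for infinitely many $i$. Take $F(x)=f(x)a$ with any $a\in K\setminus\{0\}$. q.e.d.

For lattices, the bound in Theorem 3(b) cannot be raised. We prove this by constructing one small set that serves all convex operators. By a *$j$-cylinder of radius $r$* we mean a set $\{x:|\pi_Vx-v|\le r\}$, where $\pi_V$ is the orthogonal projection onto a $j$-dimensional subspace $V\subset R^n$ and $v\in V$.

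**Lemma 6.** Let $0<d<n$ and $\varepsilon>0$. For every large integer $M$ there is a list of $m=\lfloor M^d\rfloor$ cubes from the grid of mesh $1/M$ in $[0,1]^n$, repetitions allowed, with the following property. For $1\le j\le n$, each $j$-cylinder of radius $1/M$ meets at most $M^{\varepsilon-\min(d,j)}m$ cubes of the list.

*Proof.* Choose the cubes independently and uniformly. Discretizing $V$ and $v$, we find at most $M^C$ $j$-cylinders of radius $2/M$ such that the part of any $j$-cylinder of radius $1/M$ inside $[0,1]^n$ lies in one of them. By a volume comparison, each of these meets at most $CM^{n-j}$ grid cubes. So the number of chosen cubes that it meets is binomial with mean at most $CM^{d-j}$.

The proposed bound $N$ is at least $\frac12M^\varepsilon\max(1,M^{d-j})$. For large $M$ this exceeds six times the mean. Chernoff's inequality then bounds the probability of exceeding $N$ by $2^{-N}\le2^{-M^\varepsilon/2}$. A union bound completes the proof. q.e.d.

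Fix such a list with $M\ge4$, and repeat it homothetically inside each of its cubes. At level $k$ we obtain $m^k$ cubes of side $M^{-k}$, counted with multiplicity. Write $\mathbf E_k$ for the average over them. The limit set $A$ is compact and self-similar, and $\dim A\le d$.

Apply Lemma 6 at each of the first $k$ levels, and cover a wider cylinder by boundedly many narrow ones. For each $\lambda\ge1$ and each $j$-cylinder $Z$ of radius $\lambda M^{-k}$ this gives
$$\mathbf E_k\,1_{\{Q\cap Z\neq\emptyset\}}\le C(\lambda)M^{-k(\min(d,j)-\varepsilon)}. \tag{6}$$

For a cube $Q$ with centre $x_Q$ and side $\rho$, let $B_Q$ be the open Euclidean ball of radius $n\rho$ about $x_Q$. The ball of a cube contains the doubled ball of each child. For a real convex function $f$, put $o_f(Q)=\operatorname{diam}\partial f(B_Q)$.

**Lemma 7.** Let $s\ge1$ and $0<\theta<\theta_0:=\min(1,d,ds/n)-\varepsilon$. There is a constant $C$ such that
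$$\mathbf E_k\,o_f(Q)^s\le CM^{-k\theta}$$
for all $k$ and all convex $f:R^n\to R$ with $\operatorname{diam}\partial f(R^n)\le1$.

*Proof.* Let $S_j(k)\le1$ be the supremum of the left side over those $f$ whose subgradients also lie in an affine subspace of dimension $j$. We prove the estimate for $S_j$, for all $\theta<\theta_0$, by induction on $j$. Clearly $S_0=0$.

Let $j\ge1$ and $\theta<\theta'<\theta_0$. We shall choose a large integer $l$, and we put $w=M^{-2l}$. Only constants written $C_l$ may depend on $l$.

After subtracting a linear function, we may assume that the subgradients of $f$ lie in the unit ball of a $j$-dimensional subspace $V$. In particular $f=f\circ\pi_V$. Let $Q$ be a cube of level $k$, let $\rho=M^{-k}$ and $o=o_f(Q)$, and let $\Gamma$ be the closed convex hull of $\partial f(B_Q)$. Call $Q$ *flat* if $\Gamma$ lies within distance $wo$ of an affine subspace $H\subset V$ of dimension $j-1$. Otherwise call $Q$ *round*.

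*Round cubes.* By John's ellipsoid theorem, $\Gamma$ contains a ball of $V$ of radius $wo/n$. Let $U_Q$ be the concentric ball of half this radius. The subgradient inequality gives
$$f(x)\ge f(x_Q)+\langle p',x-x_Q\rangle-n\rho o$$
for all $x\in R^n$, first for $p'\in\partial f(B_Q)$ and then for $p'\in\Gamma$. Consequently, for $p\in U_Q$,
$$f(x)-f(x_Q)-\langle p,x-x_Q\rangle\ge\frac{wo}{2n}\,|\pi_V(x-x_Q)|-n\rho o .$$
Thus $f-\langle p,\cdot\rangle$ attains its minimum over $V$ within distance $2n^2\rho/w$ of $\pi_Vx_Q$.

For almost every $p\in V$ there is at most one minimizer, because the conjugate of $f|_V$ is differentiable almost everywhere in its domain. For such $p$, all round cubes with $p\in U_Q$ meet one $j$-cylinder of radius $2n^2\rho/w$. Integrating (6) over $p$ in the unit ball of $V$ gives
$$\mathbf E_k\big[1_{\rm round}\,o_f(Q)^j\big]\le C_lM^{-k(\min(d,j)-\varepsilon)}.$$
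Now use $o_f(Q)\le1$ if $s\ge j$, and Hölder's inequality if $s<j$. Since $\min(d,j)\min(1,s/j)\ge\min(1,d,ds/n)$, we obtain
$$\mathbf E_k\big[1_{\rm round}\,o_f(Q)^s\big]\le C_lM^{-k\theta_0}. \tag{7}$$

*Flat cubes.* On $B_Q$, the function $f$ is the supremum of its supporting affine functions at points of $B_Q$. Replace the slope of each by its projection onto $H$, keeping its value at $x_Q$. Let $f_1$ be the supremum of the new functions. Then $|f-f_1|\le n\rho wo$ on $B_Q$, and the subgradients of $f_1$ lie in a subset of $H$ of diameter at most $o$.

Let $Q'$ be a descendant of $Q$ of level $k+l$. Let $Q''$ be its parent and $r=nM^{-k-l}$ the radius of $B_{Q'}$. If $\psi$ is an affine function supporting $f_1$ at $x_{Q'}$, then on $2B_{Q'}$
$$|f-\psi|\le2r\,o_{f_1}(Q'')+n\rho wo .$$
A convex function bounded in modulus by $T$ on $2B_{Q'}$ is $2T/r$-Lipschitz on $B_{Q'}$. Hence
$$o_f(Q')\le8\,o_{f_1}(Q'')+4M^{-l}o .$$
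Rescale $Q$ to the unit cube and apply the induction hypothesis to $f_1$. The average of $o_f(Q')^s$ over the descendants $Q'$ is then at most
$$C\big(S_{j-1}(l-1)+M^{-ls}\big)o^s\le CM^{-l\theta'}o^s .$$
Fix $l$ so large that the last expression is at most $\frac12M^{-l\theta}o^s$.

For descendants of round cubes we simply use $o_f(Q')\le o_f(Q)$ and (7). Together, the two cases give
$$S_j(k+l)\le\tfrac12M^{-l\theta}S_j(k)+C_lM^{-k\theta}.$$
Thus $u_k=M^{k\theta}S_j(k)$ satisfies $u_{k+l}\le u_k/2+C_l$, and so it is bounded. q.e.d.

**Theorem 4.** Let $1\le q<\infty$, $0<\alpha<1/q$ and $d>\alpha\max(n,q)$. There are a compact self-similar set $A\subset R^n$ with $\dim A\le d$ and a probability measure $\mu$ on $A$ with the following property. If $Y$ is any Banach lattice whose positive cone $K$ has index $q$, then every convex $F:R^n\to Y$ is $\alpha$-smooth $\mu$-almost everywhere.

*Proof.* Since $\alpha\max(n,q)<n$, we may assume that $d<n$. Choose $s>q$ with $\alpha s<1$ and $\alpha\max(n,s)<d$. Then $\alpha s<\min(1,d,ds/n)$, so we can fix $\varepsilon$ and $\theta$ with $\alpha s<\theta<\theta_0$.

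Let $A$ be the set constructed above. Choose nested cubes $Q_0\supset Q_1\supset\dots$ by taking a uniformly random child at each step. Let $\mu$ be the distribution of their common point.

We use the fact that a Banach lattice with a lower $s'$-estimate, $1<s'<s$, is $s$-concave [17, Theorem 1.f.7]. That is,
$$\Big(\sum\|y_i\|^s\Big)^{1/s}\le C\Big\|\Big(\sum|y_i|^s\Big)^{1/s}\Big\| . \tag{8}$$

Let $P$ be a cube with centre $x_{Q_0}$ that contains $2B_{Q_0}$. On $P$, the operator $F$ is bounded above by the sum of the moduli of its values at the vertices. It is also bounded below, since $F(x)\ge2F(x_{Q_0})-F(2x_{Q_0}-x)$. So $|F|\le b$ on $P$ for some nonzero $b\in K$.

By Kakutani's theorem, the ideal generated by $b$ can be identified with a space $C(\Omega)$ in which $b=1$. The real functions $f_\xi(x)=F(x)(\xi)$, $\xi\in\Omega$, are convex and bounded by 1 on $P$. They are therefore uniformly Lipschitz on $B_{Q_0}$. Extend them from this ball to convex functions on $R^n$ with the same Lipschitz bound.

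For a cube $Q$ of level $k$, put $y_Q=D(x_Q,nM^{-k})$. Then $0\le y_Q(\xi)\le n\,o_{f_\xi}(Q)$. Lemma 7, applied for each $\xi$, gives
$$(\mathbf E_k\,y_Q^s)^{1/s}\le CM^{-k\theta/s}\,b .$$
By (8), $\mathbf E_k\|y_Q\|^s\le CM^{-k\theta}$. The probability that $\|y_{Q_k}\|>M^{-k\alpha}$ is thus at most $CM^{-k(\theta-\alpha s)}$, which is summable in $k$.

By the Borel–Cantelli lemma, almost surely $\|y_{Q_k}\|\le M^{-k\alpha}$ for all large $k$. At the common point $x$ of the cubes, Lemma 4(a) gives $D(x,nM^{-k}/2)\le4n\,y_{Q_k}$. Since $D$ increases with the radius, $\|D(x,r)\|=O(r^\alpha)$. Lemma 4(b) completes the proof. q.e.d.

**Remark.** As $\alpha$ increases to $1/q$, the threshold $\alpha\max(n,q)$ tends to $\max(n/q,1)$. For real convex functions this limit is $n$. For operators into $L_q$ with $q\ge n$ it is 1: for each $\alpha<1/q$, a single compact set of dimension less than 1 contains a point of $\alpha$-smoothness of every convex operator $R^n\to L_q$.

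## 6. Conclusions

For a closed normal cone of index $q$, the exponent $1/q$ marks the limit of any quantitative version of the existence theorem in [5]. On separable domains every rate $o(t^{1/q})$ can fail at all points and in all nonzero directions. On $R^n$ every smaller positive exponent holds almost everywhere, and for finite $q$ the endpoint holds exactly when the lower $q$-estimate does.

Below the endpoint, exceptional sets in $R^n$ have dimension at most $n-1+\alpha q$, and this value is attained. They can be prescribed freely below dimension $\alpha\max(n,q)$. We have proved that this last threshold is optimal for positive cones of Banach lattices. Its value for other normal cones, and the case of sets whose dimension equals the threshold, are not settled here.
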